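\documentclass[final,3p,times]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Reg}{\widetilde{\mathcal R}_{\rho}}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for Multi-Threshold Sketched Federated Learning via the Range of the Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The personalized federated learning method pFedLMS of Zhang, Hou, Cheng, Feng, and Gong coordinates its clients through low-bit random sketches. Its consensus, thresholds, and sketching operators may all change between rounds, and the existing convergence proof estimates each of these changes. We show that none of these estimates is needed. By the Cauchy--Schwarz inequality, every value that the regularizer can take at a given model lies in one interval, which does not depend on the round. Together with the usual descent argument for stochastic gradient descent, this proves the convergence theorem under its original assumptions and for its full range of learning rates. The resulting bound is also smaller than the original one, and it contains no penalty for refreshing the sketching operators.
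\end{abstract}

\begin{keyword}
Personalized federated learning \sep random sketching \sep nonconvex stochastic optimization \sep convergence analysis
\end{keyword}

\end{frontmatter}

\section{Introduction}

In personalized federated learning (PFL), each client trains its own model while drawing on information from the others. Random sketching keeps this exchange small: clients upload quantized projections of their models, and the server returns a majority vote that steers local training through a regularizer~\cite{cheng2025,zhang2026}. The method pFedLMS of Zhang et al.~\cite{zhang2026} uses a separate sketch and several thresholds for every layer. Its main guarantee~\cite[Theorem~1]{zhang2026} bounds the average squared gradient norm of the client objectives.

Two parts of that proof go beyond the standard analysis of stochastic gradient descent (SGD). The first controls the change of objective between rounds~\cite[Lemma~7]{zhang2026}. It splits this change into three terms, applies a Lipschitz bound for the smoothed $\ell_1$ norm, and estimates in turn the differences of consecutive operators, thresholds, and consensus vectors, recording which layers were refreshed. The second bounds the moments of the models by expanding the squared update and absorbing the cross term with Young's inequality~\cite[Lemma~4]{zhang2026}.

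We replace the first part by a statement about a single round. At a given model, the regularizer lies in an interval determined by the norms of the layers, whatever the server has sent. A new round can raise it by at most the length of this interval, and that length is already small enough for the theorem. The second part reduces to the known observation that a step with weight decay is a convex combination.

\subsection{Main Contributions}

The algorithm and the theorem are due to Zhang et al.~\cite{zhang2026}. This paper contributes the following.
\begin{enumerate}
\item[1)] We prove a deterministic range bound for the regularizer (Lemma~\ref{lem:range}). It follows directly from the definition and involves no differences of operators, thresholds, or consensus vectors.

\item[2)] We derive the convergence theorem from this one lemma, without using any lemma of~\cite{zhang2026}.

\item[3)] The same proof removes the sketch refresh term from the bound. When all layers are refreshed in every round, the drift term shrinks by a factor of at least three.
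\end{enumerate}

\subsection{Related Work}

For a fixed smooth nonconvex objective, stationarity bounds for SGD follow by summing a one-step descent inequality, as in Ghadimi and Lan~\cite{ghadimi2013}. Both the original proof and ours use this argument within a round.

For objectives that vary in time, Hazan et al.~\cite{hazan2017} pay for each change of objective with a uniform bound on the losses, while Hallak~\cite{hallak2026} works with a budget on the variation of the gradients. Our accounting is of the first kind. The regularizer here is unbounded, however, and the obvious bounds on its size do not recover the constants of~\cite{zhang2026}; see Remark~\ref{rem:center}.

Another relevant line of work concerns weight decay, which confines the iterates to a ball when the update directions are bounded. See Xie and Li~\cite[Lemma~3.1]{xie2024} and Chen et al.~\cite[Proposition~2]{chen2025}. We use their argument in mean square.

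The closest works are pFed1BS~\cite{cheng2025} and pFedLMS~\cite{zhang2026}. The former introduced the sign-based consensus regularizer and analyzed it for a fixed sketch, using a model norm bound and a global potential. The latter extended this analysis to moving thresholds and sketches, and contains the only earlier proof of the theorem that we know of. We keep their potential and their smoothness estimate. The new ingredient is the range bound.

\section{Problem Formulation}

We use the setting of~\cite{zhang2026}. There are $K$ clients, with weights $p_k\ge0$ summing to one and expected losses $f_k:\mathbb R^n\to\mathbb R$. A model $\bm\theta=[\bm\theta_1;\dots;\bm\theta_L]$ has layers $\bm\theta_\ell\in\mathbb R^{n_\ell}$. In round $r$, layer $\ell$ has a sketching operator $\bm\Phi_\ell^r\in\mathbb R^{m_\ell\times n_\ell}$, thresholds $\tau_{\ell,1}^r,\dots,\tau_{\ell,T}^r$, and consensus vectors $\bm v_{\ell,t}^r\in\{\pm1\}^{m_\ell}$. We write $\bm V^r=\{\bm v_{\ell,t}^r\}_{\ell,t}$. An argument $\bm V^r$ also indicates that the operators and thresholds of round $r$ are in use.

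Fix $\lambda\ge0$ and $\mu,\rho>0$. The disagreement between a vector $\bm z$ and a sign vector $\bm v$ is measured by the Nesterov smoothing~\cite{nesterov2005} of $\|\bm z\|_1-\langle\bm v,\bm z\rangle$, namely
\begin{equation}
\phi(\bm z;\bm v)\triangleq\max_{\|\bm u\|_\infty\le1}\Big\{\langle\bm u-\bm v,\bm z\rangle-\frac{\rho}{2}\|\bm u\|_2^2\Big\}.
\label{eq:phi}
\end{equation}
This is written $\|\bm z\|_{1,\rho}-\langle\bm v,\bm z\rangle$ in~\cite{zhang2026}. The regularizer and the client objective are
\begin{align}
\Reg(\bm\theta;\bm V^r)&\triangleq\frac1T\sum_{\ell=1}^L\sum_{t=1}^T
\phi\big(\bm\Phi_\ell^r\bm\theta_\ell-\tau_{\ell,t}^r\bm1;\,\bm v_{\ell,t}^r\big),
\label{eq:reg}\\
F_k(\bm\theta;\bm V^r)&\triangleq f_k(\bm\theta)+\lambda\Reg(\bm\theta;\bm V^r)+\frac{\mu}{2}\|\bm\theta\|_2^2.
\end{align}
The maximum in \eqref{eq:phi} separates over coordinates, and $\max_{|u|\le1}\{uz-\rho u^2/2\}$ equals $z^2/(2\rho)$ for $|z|\le\rho$ and $|z|-\rho/2$ otherwise. Differentiating gives
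\begin{equation}
\nabla_{\bm\theta_\ell}\Reg(\bm\theta;\bm V^r)=(\bm\Phi_\ell^r)^\top\bm w_\ell,
\qquad
\bm w_\ell=\frac1T\sum_{t=1}^T\bigg[\operatorname{clip}\bigg(\frac{\bm\Phi_\ell^r\bm\theta_\ell-\tau_{\ell,t}^r\bm1}{\rho}\bigg)-\bm v_{\ell,t}^r\bigg],
\label{eq:grad}
\end{equation}
where $\operatorname{clip}$ projects each entry onto $[-1,1]$.

\section{Algorithm Design}

We recall pFedLMS without modification. Client $k$ starts from a model $\bm\theta_k^0$ with finite second moment, and the following updates are run for $r=0,\dots,R-1$.

\textbf{Server update.}
The consensus is the weighted vote
\[
\bm v_{\ell,t}^r=\operatorname{sign}\Big(\sum_{k=1}^Kp_k\operatorname{sign}\big(\bm\Phi_\ell^r\bm\theta_{k,\ell}^r-\tau_{\ell,t}^r\bm1\big)\Big),
\qquad \operatorname{sign}(0)=1.
\]

\textbf{Client update.}
Client $k$ sets $\bm\theta_k^{r,0}=\bm\theta_k^r$. For $e=0,\dots,E-1$, it computes a stochastic gradient $\widehat{\bm g}_k^{r,e}$ of $f_k$ at $\bm\theta_k^{r,e}$ from a fresh mini-batch and takes the step
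\begin{equation}
\bm\theta_k^{r,e+1}=\bm\theta_k^{r,e}-\eta\Big(\widehat{\bm g}_k^{r,e}+\lambda\nabla\Reg(\bm\theta_k^{r,e};\bm V^r)+\mu\bm\theta_k^{r,e}\Big).
\label{eq:update}
\end{equation}
It then sets $\bm\theta_k^{r+1}=\bm\theta_k^{r,E}$.

\textbf{Threshold update.}
Before each vote, $\tau_{\ell,t}^r$ is set to the $t/(T+1)$ quantile of a Gaussian distribution. The mean and variance of this distribution are those of the entries of $\bm\Phi_\ell^r\bm\theta_{k,\ell}^r$, pooled over the clients with weights $p_k$.

For the analysis, the operators, thresholds, and consensus with index $R$ are defined by the same rules.

\section{Theoretical Analysis}

The following are Assumptions~1--6 of~\cite{zhang2026}. We write $\Ex_{r,e}$ for the expectation over the mini-batches of step $(r,e)$, given everything that precedes them.

\begin{assumption}\label{ass:smooth}
Every $f_k$ is $L_f$-smooth, meaning that it has an $L_f$-Lipschitz gradient on $\mathbb R^n$.
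\end{assumption}

\begin{assumption}\label{ass:sgd}
For all $k,r,e$, we have $\Ex_{r,e}\,\widehat{\bm g}_k^{r,e}=\nabla f_k(\bm\theta_k^{r,e})$ and $\Ex_{r,e}\|\widehat{\bm g}_k^{r,e}-\nabla f_k(\bm\theta_k^{r,e})\|_2^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{ass:moment}
For all $k,r,e$, we have $\Ex_{r,e}\|\widehat{\bm g}_k^{r,e}\|_2^2\le G^2$.
\end{assumption}

\begin{assumption}\label{ass:lower}
The potential $\Psi^r\triangleq\sum_{k=1}^Kp_kF_k(\bm\theta_k^r;\bm V^r)$ never falls below a finite constant $\Psi_{\inf}$.
\end{assumption}

\begin{assumption}\label{ass:sketch}
For all $\ell,r$, we have $\|\bm\Phi_\ell^r\|_2\le\kappa_\ell$.
\end{assumption}

\begin{assumption}\label{ass:threshold}
For all $\ell,r$, we have $-\tau_{\max}\le\tau_{\ell,1}^r<\dots<\tau_{\ell,T}^r\le\tau_{\max}$.
\end{assumption}

Put $m\triangleq\sum_\ell m_\ell$ and $C\triangleq(\sum_\ell\kappa_\ell^2m_\ell)^{1/2}$. In this notation, the constants of~\cite{zhang2026} are
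\begin{gather}
L_F\triangleq L_f+\frac{\lambda}{\rho}\max_\ell\kappa_\ell^2+\mu,
\qquad
B_\theta^2\triangleq\max\bigg\{\max_k\Ex\|\bm\theta_k^0\|_2^2,\ \frac{2(G^2+4\lambda^2C^2)}{\mu^2}\bigg\},
\label{eq:constants}\\
\beta^r\triangleq\sum_{\ell=1}^L\Big((2+4\chi_\ell^r)\sqrt{m_\ell}\,\kappa_\ell B_\theta+6m_\ell\tau_{\max}\Big),
\qquad
\chi_\ell^r\triangleq\mathbb I\{\bm\Phi_\ell^{r+1}\ne\bm\Phi_\ell^r\}.
\label{eq:beta}
\end{gather}

The next lemma places the regularizers of all rounds in a common interval.

\begin{lemma}[Range of the regularizer]\label{lem:range}
Under Assumptions~\ref{ass:sketch} and~\ref{ass:threshold}, there is a deterministic function $H:\mathbb R^n\to\mathbb R$ such that, for all $\bm\theta$ and all $r$,
\begin{equation}
\big|\Reg(\bm\theta;\bm V^r)-H(\bm\theta)\big|\le C\|\bm\theta\|_2+m\tau_{\max}.
\label{eq:range}
\end{equation}
\end{lemma}

\begin{remark}\label{rem:center}
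The choice of the center $H$ is what gives the theorem its full strength. The obvious estimate $-\|\bm z\|_1\le\phi(\bm z;\bm v)\le2\|\bm z\|_1$ leads to the coefficient $3$ on $\sqrt{m_\ell}\,\kappa_\ell B_\theta$, whereas \eqref{eq:beta} has the coefficient $2$ for a layer that is not refreshed. Centering gives $2$ for every layer, so refreshed layers need no separate treatment.
\end{remark}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:smooth}--\ref{ass:threshold} hold, let $0<\eta\le1/L_F$, and put $\bar\beta\triangleq2(CB_\theta+m\tau_{\max})$. Then
\begin{equation}
\frac1{RE}\sum_{r=0}^{R-1}\sum_{e=0}^{E-1}\sum_{k=1}^Kp_k\,\Ex\big\|\nabla F_k(\bm\theta_k^{r,e};\bm V^r)\big\|_2^2
\le\frac{2(\Ex[\Psi^0]-\Psi_{\inf})}{\eta ER}+L_F\eta\sigma^2+\frac{2\lambda\bar\beta}{\eta E}.
\label{eq:main}
\end{equation}
Moreover, $\bar\beta\le\beta^r$ for every $r$. Hence \eqref{eq:main} also holds with last term $\frac{2\lambda}{\eta ER}\sum_{r=0}^{R-1}\beta^r$, which is Theorem~1 of~\cite{zhang2026}.
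\end{theorem}

The first two terms of \eqref{eq:main} are those of ordinary SGD, and the third is the cost of changing the objective. As in~\cite{zhang2026}, the last two terms do not decay with $R$, so the theorem gives average stationarity up to an error floor.

The floor does not depend on the refresh schedule. If every layer is refreshed in every round, as in the main experiments of~\cite{zhang2026}, then $\bar\beta\le\beta^r/3$. The proof also uses neither the voting rule nor the quantile rule. It therefore covers any choice of consensus signs, operators, and thresholds that is made before each round and respects the assumptions.

\section{Conclusion}

We gave a short proof of the convergence theorem for pFedLMS. One range bound for the regularizer replaces the separate estimates for the consensus, thresholds, and sketching operators, and what remains is the standard analysis of SGD with weight decay. The proof also shows that the refresh penalty in the original bound is unnecessary.

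\appendix

\section{Proof of Theorems and Lemmas}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a client $k$, drop its index, and write $F^r=F_k(\cdot\,;\bm V^r)$. In \eqref{eq:grad}, the vector $\bm w_\ell$ has entries in $[-2,2]$ and is a $(\kappa_\ell/\rho)$-Lipschitz function of $\bm\theta_\ell$ alone. Since $\|\bm\Phi_\ell^r\|_2\le\kappa_\ell$, it follows that $\|\nabla\Reg\|_2\le2C$ and that $F^r$ is $L_F$-smooth.

Because $0<\eta\mu\le\eta L_F\le1$, the step \eqref{eq:update} is the convex combination
\[
\bm\theta^{r,e+1}=(1-\eta\mu)\,\bm\theta^{r,e}+\eta\mu\,\bm y,
\qquad
\bm y=-\frac1\mu\Big(\widehat{\bm g}^{r,e}+\lambda\nabla\Reg(\bm\theta^{r,e};\bm V^r)\Big).
\]
Assumption~\ref{ass:moment} gives $\Ex\|\bm y\|_2^2\le2(G^2+4\lambda^2C^2)/\mu^2\le B_\theta^2$. By convexity of $\|\cdot\|_2^2$ and induction, every iterate satisfies $\Ex\|\bm\theta^{r,e}\|_2^2\le B_\theta^2$. In particular, all expectations below are finite, since $|F^r|$ and $\|\nabla F^r\|_2^2$ are bounded by a deterministic quadratic function of $\|\bm\theta\|_2$.

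We now follow the expected objective along the run. An $L_F$-smooth function $F$ satisfies $F(\bm x+\bm d)\le F(\bm x)+\langle\nabla F(\bm x),\bm d\rangle+\frac{L_F}{2}\|\bm d\|_2^2$ for all $\bm x,\bm d$~\cite[Lemma~1.2.3]{nesterov2004}. By Assumption~\ref{ass:sgd}, the direction in \eqref{eq:update} has conditional mean $\nabla F^r(\bm\theta^{r,e})$ and conditional variance at most $\sigma^2$. Thus, with $D^{r,e}\triangleq\Ex\|\nabla F^r(\bm\theta^{r,e})\|_2^2$, each local step gives
\begin{equation}
\Ex F^r(\bm\theta^{r,e+1})-\Ex F^r(\bm\theta^{r,e})
\le-\eta D^{r,e}+\frac{L_F\eta^2}{2}\big(D^{r,e}+\sigma^2\big)
\le-\frac\eta2D^{r,e}+\frac{L_F\eta^2\sigma^2}{2}.
\label{eq:step}
\end{equation}
At the end of a round only the regularizer changes, and its old and new values both lie in the interval of Lemma~\ref{lem:range}. Hence
\begin{equation}
\Ex F^{r+1}(\bm\theta^{r+1})-\Ex F^r(\bm\theta^{r+1})
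\le2\lambda\big(C\,\Ex\|\bm\theta^{r+1}\|_2+m\tau_{\max}\big)\le\lambda\bar\beta.
\label{eq:switch}
\end{equation}

Add the $RE$ inequalities \eqref{eq:step} and the $R$ inequalities \eqref{eq:switch}. The left sides telescope. Restoring the client index, averaging with weights $p_k$, and using Assumption~\ref{ass:lower}, we get
\[
\Psi_{\inf}-\Ex[\Psi^0]\le\Ex[\Psi^R]-\Ex[\Psi^0]
\le-\frac\eta2\sum_{r,e,k}p_kD_k^{r,e}+\frac{REL_F\eta^2\sigma^2}{2}+R\lambda\bar\beta,
\]
which rearranges to \eqref{eq:main}. Finally, $C\le\sum_\ell\kappa_\ell\sqrt{m_\ell}$ gives $\bar\beta\le\beta^r$. \qed

\subsection{Proof of Lemma~\ref{lem:range}}

Fix $\bm\theta$ and define
\[
a_\ell\triangleq\kappa_\ell\sqrt{m_\ell}\,\|\bm\theta_\ell\|_2+m_\ell\tau_{\max},
\qquad
H_\ell\triangleq\max_{0\le s\le1}\Big\{sa_\ell-\frac\rho2m_\ell s^2\Big\},
\qquad
H(\bm\theta)\triangleq\sum_{\ell=1}^LH_\ell.
\]
None of these depends on $r$. Consider one term $\phi(\bm z;\bm v)$ of \eqref{eq:reg}, with $\bm z=\bm\Phi_\ell^r\bm\theta_\ell-\tau_{\ell,t}^r\bm1$ and $\bm v=\bm v_{\ell,t}^r$. We have $\|\bm v\|_2=\sqrt{m_\ell}$, and Assumptions~\ref{ass:sketch} and~\ref{ass:threshold} give $\sqrt{m_\ell}\,\|\bm z\|_2\le a_\ell$.

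Every feasible $\bm u$ in \eqref{eq:phi} has $\|\bm u\|_2=s\sqrt{m_\ell}$ for some $s\in[0,1]$, and every such $s$ is realized by the feasible point $\bm u=s\bm v$. By the Cauchy--Schwarz inequality,
\[
\langle\bm u-\bm v,\bm z\rangle\le sa_\ell+a_\ell,
\qquad
\langle s\bm v-\bm v,\bm z\rangle\ge sa_\ell-a_\ell.
\]
Subtract $\frac\rho2m_\ell s^2$ from both inequalities and maximize. This gives
\[
H_\ell-a_\ell\le\phi(\bm z;\bm v)\le H_\ell+a_\ell.
\]
Averaging over $t$ and summing over $\ell$ yields $|\Reg(\bm\theta;\bm V^r)-H(\bm\theta)|\le\sum_\ell a_\ell$. By Cauchy--Schwarz again, this sum is at most $C\|\bm\theta\|_2+m\tau_{\max}$. \qed

\begin{thebibliography}{9}

\bibitem{cheng2025}
J.~Cheng, X.~Zhang, G.~Qiu, Y.~Zhang, Y.~Li, K.~Feng,
Personalized federated learning with bidirectional communication compression via one-bit random sketching,
arXiv:2511.13144 (2025).

\bibitem{zhang2026}
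X.~Zhang, X.~Hou, J.~Cheng, K.~Feng, M.~Gong,
Communication-efficient personalized federated learning via layer-wise multi-threshold random sketching,
arXiv:2609.04830 (2026).

\bibitem{ghadimi2013}
S.~Ghadimi, G.~Lan,
Stochastic first- and zeroth-order methods for nonconvex stochastic programming,
SIAM Journal on Optimization 23 (2013) 2341--2368.

\bibitem{hazan2017}
E.~Hazan, K.~Singh, C.~Zhang,
Efficient regret minimization in non-convex games,
arXiv:1708.00075 (2017).

\bibitem{hallak2026}
N.~Hallak,
A stationarity-based regret framework for time-varying nonconvex composite optimization,
arXiv:2611.27218 (2026).

\bibitem{xie2024}
S.~Xie, Z.~Li,
Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization,
arXiv:2404.04454 (2024).

\bibitem{chen2025}
L.~Chen, J.~Li, Q.~Liu,
Muon optimizes under spectral norm constraints,
arXiv:2506.15054 (2025).

\bibitem{nesterov2005}
Y.~Nesterov,
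Smooth minimization of non-smooth functions,
Mathematical Programming 103 (2005) 127--152.

\bibitem{nesterov2004}
Y.~Nesterov,
Introductory Lectures on Convex Optimization: A Basic Course,
Kluwer, 2004.

\end{thebibliography}

\end{document}
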